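# The reversible rank of a random Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible rank of a Markov matrix is the least number of reversible Markov matrices, or limits of such matrices, of which it is a convex combination. We study it for the $n\times n$ matrix obtained by normalizing the rows of a non-negative i.i.d. array whose law is fixed and has an exponential moment. All results hold almost surely for large $n$. The rank is bounded in $n$, and equals $c^{-2}$ up to a factor logarithmic in $c$, where $1-c$ is the Gini index of the law. For the walk on a random digraph with arc probability $p$, the rank is exactly 4 if $3/5<p<1$, exactly 5 if $6/11<p<3/5$, exactly 6 if $1/2<p<6/11$, and asymptotic to $p^{-2}$ for small fixed $p$. A uniformly distributed Markov matrix is a mixture of six reversible matrices, but not of four.

## 1. Introduction

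Let $V=\{1,\dots,n\}$. A Markov matrix $P$ on $V$ is *reversible* if some function $\kappa>0$ satisfies the detailed balance equations
$$\kappa(v)P_{vw}=\kappa(w)P_{wv},\qquad v,w\in V .$$
Eliminating $\kappa$ gives Kolmogorov's equations: the product of the transitions along a closed path is unchanged when the path is reversed. Pistone and Rogantin (2013) proved that these equations define a toric variety, which they call the K-variety. We call a Markov matrix on this variety a *K-matrix*. The K-matrices are exactly the limits of reversible matrices.

The set of K-matrices is not convex. The *reversible rank* $\rho(P)$ is the least $k$ such that
$$P=\lambda_1K^1+\dots+\lambda_kK^k,\qquad \lambda_i\ge0,\quad \sum_i\lambda_i=1,$$
for some K-matrices $K^i$. It is the number of equilibrium dynamics needed to produce $P$ when one of them is drawn at random at each step. In algebraic terms, it is a non-negative rank with respect to the K-variety.

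If all diagonal entries of $P$ are at least $1/2$, then $P$ is the average of an upper and a lower triangular Markov matrix, so $\rho(P)\le2$. Mixtures of two components therefore fill an open set, and no polynomial equation can certify a larger rank. Nevertheless, the rank can be large. Let $\Pi$ be a cyclic permutation of $n\ge3$ states. Every component of $(1-t)\Pi+tI$ must omit an arc of the cycle, so it has an absorbing state and weight at most $t$. The rank is at least $1/t$, and it is infinite for $t=0$.

We ask for the rank of a *typical* large chain. Normalize the rows of an array of independent copies of a variable $\xi\ge0$ with mean 1 and a finite exponential moment. Put $c=\mathbb E\min(\xi,\xi')$, where $\xi'$ is an independent copy. We prove the following, almost surely for all large $n$.

- For every such law,
$$\frac1{c^2\,(3+\log(1/c))}\le\rho(P)\le\frac7{c^2}.$$
- If $\xi$ is not confined to a compact subinterval of $(0,\infty)$, then $\rho(P)\ge4$, with equality when $c>3/5$.
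- For the walk on a random digraph with arc probability $p$, the rank is 4, 5 and 6 for $p$ in $(3/5,1)$, $(6/11,3/5)$ and $(1/2,6/11)$ respectively. It is $(1+o(1))p^{-2}$ when $p\to0$ after $n\to\infty$.
- A uniformly distributed Markov matrix has rank 5 or 6. We do not determine which.

Mixtures of two reversible walks on a cycle occur in Parrondo's paradox; see Harmer and Abbott (1999) and Ethier and Lee (2020). That literature concerns the drift of the mixture. Wolfer and Watanabe (2021) average stationary two-step distributions, a different operation which preserves reversibility. Durastante, Gnazzo and Meini (2025) approximate a chain by a single reversible one. Our random model is that of Bordenave, Caputo and Chafaï (2012), who study its spectrum. We know of no earlier result on its reversible rank.

The closest earlier mathematics is the problem of splitting a complete graph into $k$ subgraphs with the largest sum of degeneracies, studied by Füredi, Kostochka, Škrekovski, Stiebitz and West (2005). The order $\sqrt k$, the use of projective planes and the constant $5/3$ for $k=4$ appear there, and we claim no novelty for our block patterns as graph decompositions. Here we must also reproduce a random matrix exactly, and prove lower bounds against components whose invariant probabilities are arbitrary and may depend on that matrix.

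Section 2 describes the K-matrices and the random model. Section 3 constructs the mixtures and proves the lower bounds. Section 4 discusses what remains open.

## 2. Background

For a matrix $M$ we write $M(S,T)=\sum_{v\in S,w\in T}M_{vw}$.

### 2.1. Markov matrices on the K-variety

A K-matrix may use an arc without using its reverse. The following consequence of Kolmogorov's theorem (Kelly 1979, Section 1.5) describes how.

**Proposition 1.** *For a Markov matrix $K$ the following are equivalent.*

1. *$K$ is a K-matrix.*
2. *There are $\kappa>0$ and a level function $\ell:V\to\mathbb Z$ such that $K_{vw}=0$ if $\ell(w)<\ell(v)$, and $\kappa(v)K_{vw}=\kappa(w)K_{wv}$ if $\ell(v)=\ell(w)$.*
3. *$K$ is a limit of reversible Markov matrices.*

*Under Item 2, the approximating matrices can be taken reversible with respect to $\kappa\,\varepsilon^{-\ell}$, with $\varepsilon\to0$.*

*Proof.* Assume Item 1. A positive transition inside a communicating class lies on a closed path of positive weight, so its reverse is positive. Move the mass leaving each class to the diagonal. Kolmogorov's theorem then gives $\kappa$ on each class. Numbering the classes in a topological order gives $\ell$.

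Assume Item 2. Whenever $\ell(v)<\ell(w)$, replace the zero entry $K_{wv}$ by $\varepsilon^{\ell(w)-\ell(v)}\kappa(v)K_{vw}/\kappa(w)$. If the largest off-diagonal row sum now exceeds 1, divide all off-diagonal entries by it. Then adjust the diagonal. The result is reversible with respect to $\kappa\varepsilon^{-\ell}$ and tends to $K$.

Item 3 implies Item 1 because Kolmogorov's equations pass to the limit. ∎

### 2.2. Random Markov matrices

Fix the law of a variable $\xi\ge0$ with $\mathbb E\xi=1$ and $\mathbb Ee^{t\xi}<\infty$ for some $t>0$. Let $\xi_{vw}$, $v,w\ge1$, be independent copies. From now on $P$ is the $n\times n$ matrix
$$P_{vw}=\xi_{vw}/R_v,\qquad R_v=\sum_{w\in V}\xi_{vw}.$$
*Eventually* means almost surely for all sufficiently large $n$. By Proposition 2 below, all $R_v$ are eventually positive. Define
$$\psi(r)=\mathbb E\min(\xi,r\xi'),\qquad c=\psi(1),\qquad b=(\mathbb E\sqrt\xi)^2 .$$
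The function $\psi$ is continuous and non-decreasing, and $0<c\le1$. By the Cauchy–Schwarz inequality,
$$\psi(r)=\int_0^\infty\mathbb P(\xi>t)\,\mathbb P(r\xi>t)\,dt\le c\sqrt r. \tag{1}$$
We call the law *wide* if $\psi(r)<1$ for every $r$. Equivalently, $\xi$ is not confined to a compact subinterval of $(0,\infty)$.

**Example 1 (Running examples).** The following laws are wide.

1. *Random digraph.* Let $\xi=1/p$ with probability $p\in(0,1)$, and $\xi=0$ otherwise. Then $P$ is the simple random walk on the digraph in which each arc, loops included, is present with probability $p$. Here $\psi(r)=p\min(1,r)$ and $b=c=p$.
2. *Uniform matrix.* If $\xi$ is exponential, then $P$ is uniform on the set of Markov matrices. Here $\psi(r)=r/(1+r)$ and $c=1/2$.
3. *Dirichlet rows.* If $\xi$ has a gamma law of shape $\alpha$, the rows are independent and Dirichlet$(\alpha,\dots,\alpha)$. Here
$$c=1-\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)},\qquad b=\frac{\Gamma(\alpha+\frac12)^2}{\alpha\,\Gamma(\alpha)^2}.$$

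**Proposition 2 (Laws of large numbers).** *Let $\varphi\ge0$ be measurable and bounded by a constant times the sum of its two arguments. Put $\bar\varphi=\mathbb E\varphi(\xi,\xi')$ and $\Phi_{vw}=\varphi(\xi_{vw},\xi_{wv})$. Almost surely:*

1. *$\Phi(S,T)=\bar\varphi|S||T|+o\big(n(|S|+|T|)\big)$, uniformly in $S,T\subseteq V$.*
2. *For a given deterministic sequence of sets $T\subseteq V$, we have $\Phi(v,T)=\bar\varphi|T|+o(n)$, uniformly in $v$.*

*Proof.* Group the terms by unordered pairs. The resulting variables are independent and have uniformly bounded exponential moments. By Bernstein's inequality, a sum of at most $m$ of them differs from its mean by more than $\varepsilon m$ with probability at most $2e^{-\gamma m}$, where $\gamma=\gamma(\varepsilon)>0$. The diagonal terms shift the mean of $\Phi(S,T)$ by $O(|S|)$.

For Item 1, take $m=ns$ with $s=|S|+|T|$. There are at most $(2n)^s$ pairs $(S,T)$ for each $s$. For Item 2, take $m=n$. In both cases a union bound and the Borel–Cantelli lemma conclude. ∎

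In particular $R_v=n+o(n)$ uniformly. Hence almost surely, for each rational $r>0$ and uniformly in $S,T$,
$$P(S,T)=\frac{|S||T|}n+o(n),\qquad \sum_{v\in S,\,w\in T}\min(P_{vw},rP_{wv})=\psi(r)\frac{|S||T|}n+o(n). \tag{2}$$
We shall also use the matrices
$$P^-_{vw}=\frac{\xi_{vw}}{1+\max_uR_u},\qquad W_{vw}=\min(P^-_{vw},P^-_{wv}).$$
We have $P^-\le P$, and the rows of $P^-$ sum to $1-o(1)$.

## 3. Asymptotic theory

### 3.1. Cores and remainders

Each component that we construct is reversible on a closed set of states, and the other states drain into this set. We build the reversible parts first.

Partition $V$ deterministically into a fixed number of *classes* $C$, with $|C|/n\to\mu_C>0$. Fix unions of classes $A_1,\dots,A_k$, positive weights $\lambda_i$ with sum 1, and positive functions $\kappa_i$ on $A_i$ which are constant on classes.

A non-negative matrix is *$i$-balanced* if it is supported on $A_i\times A_i$ and satisfies detailed balance for $\kappa_i$. A *system of cores* consists of $i$-balanced matrices $M^i$ such that
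$$\sum_iM^i\le P^-,\qquad M^i(v,V)=\lambda_i\quad(v\in A_i).$$
The row sums must be exact. The next proposition obtains them from asymptotic ones.

**Proposition 3 (Completion of cores).** *Let $L^i$ be $i$-balanced matrices which vanish on every $C\times C$ and satisfy $\sum_iL^i\le P^-$. Suppose that, uniformly for $v\in C\subseteq A_i$,*
$$L^i(v,V)=\lambda_i-d_{iC}+o(1),\qquad\text{where}\quad d_{iC}>0,\quad \sum_{i:\,C\subseteq A_i}d_{iC}<c\mu_C .$$
*Then eventually there is a system of cores which agrees with the $L^i$ outside the sets $C\times C$.*

*Proof.* Fix $C$. Choose numbers $\theta_i$, for the indices with $C\subseteq A_i$, such that $\sum\theta_i\le1$ and $\theta_ic\mu_C>d_{iC}$. Fix such an $i$ and write
$$d=d_{iC},\qquad d'=\theta_ic\mu_C,\qquad D(X)=\sum_{v\in X}\big(\lambda_i-L^i(v,V)\big).$$
It suffices to find a matrix on $C\times C$, between $0$ and $\theta_iW$, whose row and column sums at $v$ are $D(\{v\})$. Its symmetric part has the same properties and can be added to $L^i$.

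By the max-flow min-cut theorem, such a matrix exists if
$$\theta_iW(X,Y)\ge D(X)+D(Y)-D(C)\qquad\text{for all }X,Y\subseteq C .$$
By symmetry assume $|X|\le|Y|$, and put $Z=C\setminus Y$. The right side is $D(X)-D(Z)$, which we may assume positive. For large $n$ this forces $|Z|\le2|X|$, and hence $|Y|\ge|C|/3$. The two items of Proposition 2 give
$$\theta_iW(X,Y)=\theta_i\big(W(X,C)-W(X,Z)\big)=|X|\Big(d'\frac{|Y|}{|C|}+o(1)\Big).$$
On the other hand,
$$D(X)-D(Z)=|X|\Big(d\Big(1-\frac{|Z|}{|X|}\Big)+o(1)\Big)\le|X|\Big(d\frac{|Y|}{|C|}+o(1)\Big).$$
The errors are uniform and $d'>d$, so the condition holds eventually. ∎

Given a system of cores, the *remainder* is $Q=P-\sum_iM^i$. Its row $v$ has sum $\sum_{i:v\notin A_i}\lambda_i$.

Group the classes into *blocks*, so that each $A_i$ is a union of blocks. For every block $B$, fix two distinct indices $i^+(B)$ and $i^-(B)$ whose sets $A_i$ are disjoint from $B$. A *routing* of row $v\in B$ distributes its remainder as follows.

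- For $w\in B$, the entry $Q_{vw}$ goes to $i^+(B)$ if $w\ge v$, and to $i^-(B)$ if $w<v$.
- For $w\notin B$, it is shared among indices $i$ with $v\notin A_i$ and $w\in A_i$.
- Each $i$ with $v\notin A_i$ receives a total of exactly $\lambda_i$.

**Proposition 4 (From cores to mixtures).**

1. *If every row has a routing, then $\rho(P)\le k$.*
2. *Suppose that all $\xi_{vw}$ are positive, and that routings exist with $P$ replaced by any Markov matrix $P'\ge P^-$. Then $P$ is a mixture of $k$ reversible matrices with weights $\lambda_i$.*

*Proof.*

1. Let $Q^i$ be the part of $Q$ given to $i$. The matrices $K^i=(M^i+Q^i)/\lambda_i$ are Markov and $P=\sum\lambda_iK^i$. Put $\ell_i=n+1$ on $A_i$. Put $\ell_i(v)=-v$ on the blocks with $i^-(B)=i$, and $\ell_i(v)=v$ elsewhere. Extend $\kappa_i$ by 1. Then $K^i$ satisfies Item 2 of Proposition 1.

2. Now $P>P^-$ entrywise. Choose a full-dimensional simplex of Markov matrices $P'\ge P^-$ with $P$ in its interior. Its vertices have decompositions with the same $\lambda_i,\kappa_i,\ell_i$. Let $\mathcal C_\varepsilon$ be the set of sums $\sum\lambda_iK^i$ in which $K^i$ is reversible with respect to $\kappa_i\varepsilon^{-\ell_i}$. This set is convex. By Proposition 1 it contains points tending to the vertices of the simplex as $\varepsilon\to0$. It therefore contains $P$ for small $\varepsilon$. ∎

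### 3.2. Upper bounds

**Theorem 1.** *The following bounds hold eventually.*

1. *If $q$ is a prime power and $c>(q+1)/(q^2+q+1)$, then $\rho(P)\le q^2+q+1$. In particular $\rho(P)\le7/c^2$.*
2. *If $k\in\{4,5,6\}$ and $c>6/(6+k)$, then $\rho(P)\le k$.*
3. *For the uniform matrix, $\rho(P)\le6$.*

*If $\xi>0$ almost surely, the components can be taken reversible.*

*Proof.* The routings below use only that $P\ge P^-$ and $P(v,C)=\mu_C+o(1)$. This holds uniformly for all Markov matrices $P'\ge P^-$, so the last assertion follows from Proposition 4.

**Item 1.** Let $N=q^2+q+1$ and $\beta=(q+1)/N^2$, so that $\beta<c/N$. Take $N$ classes of asymptotically equal size, indexed by the points of the projective plane of order $q$. Each class is a block. For each line $i$, let $A_i$ be the union of its classes, and put $\lambda_i=1/N$ and $\kappa_i=1$.

Between distinct classes on line $i$, set $L^i=(N\beta/c)W$. Two points lie on exactly one line, so $\sum L^i\le P^-$. The deficits are $d_{iC}=1/N-q\beta=1/N^2$, and the $q+1$ deficits of a class sum to $\beta$. Proposition 3 gives a system of cores. In each row, the remainder on each class is
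$$1/N-\beta+o(1)=q^2/N^2+o(1).$$

Consider a row in the class of a point $x$. The remainder on its own class goes to two of the $q^2$ lines missing $x$, and gives each of them less than $1/N$. We must transport the remainders on the other points to the lines missing $x$, along incidences. Total supply equals total demand, and each line demands at most $1/N$. By max-flow min-cut, it suffices that the demand of each set $\mathcal L$ of these lines be at most the supply of the points it covers.

This is clear if $\mathcal L$ covers all points other than $x$. Suppose it also misses a point $y$. Each line of $\mathcal L$ has one point on the line $xy$ and $q$ points off it. A point on $xy$ lies on at most $q$ lines of $\mathcal L$, and a point off $xy$ lies on at most $q-1$. So the number of covered points is at least
$$|\mathcal L|\Big(\frac1q+\frac q{q-1}\Big).$$
The factor in brackets exceeds $N/q^2$. Thus the supply is eventually at least $|\mathcal L|/N$, and the routing exists.

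The hypothesis holds whenever $q\ge1/c$. Taking for $q$ a power of 2 in $[1/c,2/c]$, with $q\ge2$, gives the bound $7/c^2$.

**Item 2.** Take six blocks $V_{ij}$ of asymptotically equal size, indexed by the unordered pairs in $\{1,2,3,4\}$. Put
$$A_i=\bigcup_{j\ne i}V_{ij}\quad(1\le i\le4),\qquad A_5=V_{12}\cup V_{34},\qquad A_6=V_{13}\cup V_{24}.$$
We use the first $k$ of these sets. The first four have weight $\lambda$, and the *extra* sets $A_5,A_6$ have weight $\lambda'$. Two distinct blocks lie together in at most one set.

We first describe a routing, which will also serve for Item 3. Let $v\in V_{ij}$, and let $i',j'$ be the other two indices in $\{1,2,3,4\}$. They are the indices $i^\pm$ of this block. Let $m$ be the number of extra sets in use which do not contain $v$. Each of these is $V_{ii'}\cup V_{jj'}$ or $V_{ij'}\cup V_{ji'}$. Give it $\lambda'/2$ from each of its two blocks.

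Give what is left on $V_{ii'}\cup V_{ji'}$ to $i'$, and what is left on $V_{ij'}\cup V_{jj'}$ to $j'$. Finally, split the remainder on $V_{i'j'}$ so as to bring both $i'$ and $j'$ up to $\lambda$. The total is automatically correct. The routing therefore exists if the following inequalities hold, together with those obtained by exchanging $i'$ and $j'$:
$$Q(v,V_{ii'}),\ Q(v,V_{ji'})\ge\frac{\lambda'}2,\qquad Q(v,V_{ij}\cup V_{ii'}\cup V_{ji'})-\frac{m\lambda'}2\le\lambda. \tag{3}$$

Now let each block be a class and take $\kappa_i=1$. Put
$$\beta=\frac1{6+k},\qquad\lambda=\frac{5\beta}2,\qquad\lambda'=\beta .$$
Choose $0<\delta<\beta$ with $\beta+5\delta<c/6$. Between distinct blocks of $A_i$, set $L^i=6(\beta-\delta)W/c$. The deficits are $\beta/2+2\delta$ for $i\le4$ and $\delta$ for the extra sets. Those of one class sum to at most $\beta+5\delta$, so Proposition 3 applies.

Up to $o(1)$, the remainder on each of $V_{ii'}$ and $V_{ji'}$ is $1/6-\beta+\delta$, which exceeds $\beta/2$. The remainder on $V_{ij}$ is at most $1/6-\beta-4\delta$. The last inequality in (3) thus holds eventually if
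$$\tfrac12-3\beta-\tfrac12m\beta\le\tfrac52\beta,$$
that is, if $k\le5+m$. This is true, because $m\ge1$ when $k=6$.

**Item 3.** Here $c=1/2$, which Item 2 just fails to cover. We gain the missing amount by using non-constant functions $\kappa_i$. Keep the six blocks and the six sets, and split each $V_{ij}$ into two asymptotically equal classes. Put $(\kappa_i,\kappa_j)=(4,3)$ on one and $(3,4)$ on the other, and put $\kappa_5=\kappa_6=1$.

In the rest of the proof, masses are in units of $1/12$ and $o(1)$ terms are omitted. Take $\lambda=2.52$ and $\lambda'=0.96$, so that $4\lambda+2\lambda'=12$. Define the $L^i$ as follows.

- Between distinct blocks of $A_i$, $i\le4$, put
$$L^i_{vw}=\min\Big(P^-_{vw},\frac{\kappa_i(w)}{\kappa_i(v)}P^-_{wv}\Big).$$
One block contributes $\psi(1)+\psi(3/4)=13/14$ to row $v$ if $\kappa_i(v)=4$. It contributes $\psi(1)+\psi(4/3)=15/14$ if $\kappa_i(v)=3$.
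- Let $v,w$ lie in different classes of $V_{ij}$, with $\kappa_i(v)=4$. There are unique $s,t\ge0$ with
$$\Big(\min(P^-_{vw},\tfrac43P^-_{wv}),\ \min(P^-_{wv},\tfrac43P^-_{vw})\Big)=s\,(3,4)+t\,(4,3).$$
Put $(L^i_{vw},L^i_{wv})=(3s,4s)$ and $(L^j_{vw},L^j_{wv})=(4t,3t)$. Since $\psi(4/3)=4/7$, symmetry shows that $s$ and $t$ each sum to $4/49$ over a class. The contribution to a row of $L^i$ is $12/49$ where $\kappa_i=4$, and $16/49$ where $\kappa_i=3$.
- Between the two blocks of an extra set, put $L^i=0.95\,W$. Its row sums are $0.95$.

These matrices are balanced and their sum is at most $P^-$. For $i\le4$, the row sums of $L^i$ are $103/49$ where $\kappa_i=4$ and $121/49$ where $\kappa_i=3$. Both are less than $2.52$. The deficits of one class sum to at most
$$5.04-\tfrac{224}{49}+0.01<\tfrac12,$$
so Proposition 3 applies.

The remainders of a row $v\in V_{ij}$ on $V_{ii'}$ and $V_{ji'}$ are $15/14$ and $13/14$, in some order. The cores $i$ and $j$ use $4$ units outside $V_{ij}$, hence $1.04$ units inside it. The remainder on $V_{ij}$ is therefore at most $0.96$. Since $m\ge1$ and $2+0.96-0.48<2.52$, the inequalities (3) hold. ∎

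### 3.3. The limit of a mixture

In an arbitrary mixture, $\kappa_i$ may range over many orders of magnitude. We normalize it at a high quantile and pass to a limit, in the spirit of dense graph limits (Lovász and Szegedy 2006).

**Proposition 5.** *Suppose that (2) holds and that $\rho(P)\le k$ for infinitely many $n$. Then there are a probability measure $\mu$ on $[0,1]^k$, weights $\lambda_i\ge0$ with sum 1, and measurable functions $f_i(x,y)\ge0$ with the following properties almost everywhere. We write $A_i=\{x:x_i>0\}$.*

1. *$\sum_if_i(x,y)=1$ and $\int f_i(x,y)\,d\mu(y)=\lambda_i$.*
2. *$x_if_i(x,y)=y_if_i(y,x)$.*
3. *For all $r>0$,*
$$\sum_{i:\,x,y\in A_i}\min\big(f_i(x,y),rf_i(y,x)\big)\le\psi(r).$$
4. *If $\mu(A_i)=0$, then $\lambda_i=0$. Otherwise the essential supremum of $x_i$ is 1.*
5. *If the law is wide and $k\ge2$, then $x$ belongs to at most $k-2$ of the sets $A_i$.*

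*Proof.* By Proposition 1, we may replace the components by reversible ones while changing the entries of $P$ by at most 1 in total. This preserves (2). Allowing zero weights, we then have $P=\sum_{i=1}^kF^i$, where $F^i\ge0$ has constant row sums $\lambda_i^{(n)}$ and satisfies detailed balance for some $\kappa_i>0$.

There are countably many error terms in (2). By a diagonal choice, there are positive integers $u_n=o(n)$ such that each error term is $o(u_n)$. Let $U_i$ consist of $u_n$ states with the largest values of $\kappa_i$, and scale $\kappa_i$ so that its minimum on $U_i$ is 1. Put
$$U=\bigcup_iU_i,\qquad x(v)=\big(\min(\kappa_i(v),1)\big)_{i\le k}.$$
Outside $U$ we have $x_i(v)=\kappa_i(v)$. By (2), the rows and columns of $P$ indexed by $U$ have total mass $o(n)$.

Pass to a subsequence along which $\lambda_i^{(n)}\to\lambda_i$ and, weakly,
$$\frac1n\sum_v\delta_{x(v)}\to\mu,\qquad \frac1n\sum_{v,w\notin U}F^i_{vw}\,\delta_{(x(v),x(w))}\to\nu_i .$$
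By integration over level sets, the estimates (2) extend from indicators of rectangles to products of bounded functions. It follows that $\sum_i\nu_i=\mu\otimes\mu$. Likewise, the analogous measures with weights $\min(P_{vw},rP_{wv})$ converge to $\psi(r)\,\mu\otimes\mu$. Let $f_i$ be the density of $\nu_i$ with respect to $\mu\otimes\mu$.

1. The densities sum to 1, and the first marginal of $\nu_i$ is $\lambda_i\mu$.

2. Before the limit, the measure obtained by multiplying by $x_i$ is symmetric, by detailed balance. This property is preserved by weak convergence.

3. Let $r$ be rational. Put $g(s,t)=\min(1,rs/t)$ for $s,t>0$, and $g=0$ otherwise. For $v,w\notin U$,
$$\sum_iF^i_{vw}\,g\big(x_i(v),x_i(w)\big)=\sum_i\min(F^i_{vw},rF^i_{wv})\le\min(P_{vw},rP_{wv}).$$
The function $g$ is lower semicontinuous. Testing against non-negative continuous functions and taking limits gives $\sum_if_i(x,y)g(x_i,y_i)\le\psi(r)$. By Item 2 this is the required inequality. It extends to all $r$ by continuity.

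4. Suppose $\mu(A_i)=0$, and fix a rational $r\in(0,1)$. The set $T=\{w:\kappa_i(w)\le r\}$ contains all but $o(n)$ states. On $U_i\times T$ we have $F^i_{vw}\le\min(P_{vw},rP_{wv})$. Therefore (2) gives
$$\lambda_i^{(n)}u_n\le F^i(U_i,T)+P(U_i,V\setminus T)\le\psi(r)u_n+o(u_n).$$
Letting $r\to0$ gives $\lambda_i=0$. If $\mu(A_i)>0$, divide the $i$th coordinate by its essential supremum. This does not affect the other properties.

5. Suppose, say, that $\mu(A_1\cap\dots\cap A_{k-1})>0$. For some rational $\gamma\in(0,1)$ and all large $n$ in the subsequence, at least $\gamma n$ states satisfy $\gamma<\kappa_i\le1$ for every $i<k$. Order them by $\kappa_k$, and let $S$ be the upper half and $T$ the lower half. For $v\in S$ and $w\in T$ we have $\kappa_i(w)\le\kappa_i(v)/\gamma$ for all $i\le k$. Hence $P_{vw}\le P_{wv}/\gamma$. Comparing the two estimates in (2) gives $\psi(1/\gamma)=1$, so the law is not wide. ∎

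We record a consequence. Let $J$ be a non-empty set of indices and let $x\in\bigcap_{i\in J}A_i$. By Item 2, $f_i(x,y)=0$ if $i\in J$ and $y\notin A_i$. Take $r=\max_{i\in J}y_i/x_i$ in Item 3 and integrate in $y$. For almost every such $x$ we obtain
$$\sum_{i\in J}\lambda_i\le\int\psi\Big(\max_{i\in J}\frac{y_i}{x_i}\Big)\,d\mu(y). \tag{4}$$
Taking $J=\{i\}$ and $x_i\to1$, and using (1), gives
$$\lambda_i\le c\int\sqrt{y_i}\,d\mu(y). \tag{5}$$
By Item 4, this also holds when $\mu(A_i)=0$.

### 3.4. Lower bounds

**Theorem 2.** *The following bounds hold eventually.*

1. *$\rho(P)\ge\dfrac1{bc}$ and $\rho(P)\ge\dfrac1{c^2(3+\log(1/c))}$.*
2. *If the law is wide, then $\rho(P)\ge4$. If also $c>3/5$, then $\rho(P)=4$.*
3. *If the law is wide and $c\le1/2$, then $\rho(P)\ge5$.*

*Proof.* Suppose that $\rho(P)\le k$ infinitely often, and apply Proposition 5.

**Item 1.** We bound eigenvalues by Hilbert–Schmidt norms, as is usual in spectral Nordhaus–Gaddum problems; see Nikiforov (2007). Put
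$$h_i(x,y)=\sqrt{f_i(x,y)f_i(y,x)}$$
on $A_i\times A_i$, and $h_i=0$ elsewhere. Items 1 and 2 of Proposition 5 give
$$\int h_i(x,y)\sqrt{y_i}\,d\mu(y)=\lambda_i\sqrt{x_i}.$$
By its Item 4, every positive $\lambda_i$ is thus an eigenvalue of the kernel $h_i$. Hence
$$\frac1k\le\sum_i\lambda_i^2\le\iint\sum_ih_i^2\,d\mu\,d\mu. \tag{6}$$

We bound the integrand pointwise. Fix $x,y$, restrict all sums to the indices with $x,y\in A_i$, and put $t_i=\log(y_i/x_i)$. Then $f_i(x,y)=h_ie^{t_i/2}$ and $f_i(y,x)=h_ie^{-t_i/2}$. Item 3 of Proposition 5 with $r=e^\tau$, together with (1), gives
$$\sum_ih_i\,e^{-|t_i-\tau|/2}\le c\qquad(\tau\in\mathbb R). \tag{7}$$
In particular each $h_i\le c$.

Since $\int_0^\infty\min(s,rt)\,r^{-3/2}dr=4\sqrt{st}$, integrating the same Item 3 against $r^{-3/2}dr$ gives $\sum h_i\le b$. Thus $\sum h_i^2\le bc$, and (6) proves the first bound.

For the second, let $T>0$. Consider the measure $\frac14d\tau$ on $[-T,T]$, with an additional mass $\frac12$ at each endpoint. Its total mass is $1+T/2$, and it integrates $e^{-|t-\tau|/2}$ to 1 whenever $|t|\le T$. Integrating (7) against it yields
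$$\sum_{|t_i|\le T}h_i^2\le c\sum_{|t_i|\le T}h_i\le c^2(1+T/2).$$
If $t_i>T$, then $h_i^2\le e^{-T}f_i(x,y)$. If $t_i<-T$, then $h_i^2\le e^{-T}f_i(y,x)$. These indices contribute at most $2e^{-T}$ in total. The choice $T=2\log(2/c)$ gives $\sum h_i^2\le c^2(3+\log(1/c))$.

**Item 2.** Take $k=3$. Almost every point has at most one positive coordinate. Summing (5) gives $1\le c$, which is false for a wide law. The upper bound for $c>3/5$ is in Theorem 1.

**Item 3.** Take $k=4$. Almost every point has at most two positive coordinates, so (5) gives
$$1\le c\int\sum_i\sqrt{y_i}\,d\mu\le2c\le1 .$$
Equality holds throughout. Thus $\mu$ is supported on vectors with two ones and two zeros, and $\lambda_i=c\mu(A_i)$ for all $i$. We may assume that $x=(1,1,0,0)$ is an atom. Then (4) gives
$$\lambda_1+\lambda_2\le c\,\mu(A_1\cup A_2)<c\,\mu(A_1)+c\,\mu(A_2)=\lambda_1+\lambda_2,$$
a contradiction. ∎

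**Example 2 (Running examples, continued).** The uniform matrix is eventually a mixture of six reversible matrices, four with weight $0.21$ and two with weight $0.08$. It is eventually not a mixture of four K-matrices.

For Dirichlet rows with $\alpha\ge2$ we have $c\ge5/8$, so the rank is eventually exactly 4. As $\alpha\to0$ we have $c\sim(2\log2)\alpha$ and $b\sim\pi\alpha$. For small fixed $\alpha$, the rank is therefore eventually between two absolute constant multiples of $\alpha^{-2}$.

### 3.5. Sharp thresholds for random digraphs

**Theorem 3.** *Let $P$ be the walk on the random digraph with fixed arc probability $p\in(0,1)$.*

1. *Eventually $p^{-2}\le\rho(P)\le q^2+q+1$, where $q$ is the least prime power with $q\ge1/p$. The ratio of these bounds tends to 1 as $p\to0$.*
2. *Eventually*
$$\rho(P)=\begin{cases}4&\text{if }3/5<p<1,\\ 5&\text{if }6/11<p<3/5,\\ 6&\text{if }1/2<p<6/11.\end{cases}$$

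*Proof.*

**Item 1.** Apply Theorems 1 and 2 with $b=c=p$. The prime number theorem gives $q\sim1/p$.

**Item 2.** Theorem 1 gives the upper bounds, and Theorem 2 gives $\rho(P)\ge4$. It remains to show that the limit in Proposition 5 requires $p\ge3/5$ when $k=4$, and $p\ge6/11$ when $k=5$.

Here $\psi\le p$ and $\psi(0)=0$. So (4) gives
$$\sum_{i\in J}\lambda_i\le p\,\mu\Big(\bigcup_{i\in J}A_i\Big) \tag{8}$$
whenever $\bigcap_{i\in J}A_i$ has positive measure. By (5), inequality (8) holds for every singleton. It therefore holds for every pair: if the intersection is null, add the two singleton inequalities.

Give non-negative weights $z_J$ to sets satisfying (8), so that $\sum_{J\ni i}z_J=1$ for each $i$. The *load* of a set $I$ is the total weight of the sets $J$ that meet it. Put $I(x)=\{i:x\in A_i\}$. Summing (8) with these weights gives
$$1\le p\int\operatorname{load}\big(I(x)\big)\,d\mu(x). \tag{9}$$

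For $k=4$ we have $|I(x)|\le2$ almost everywhere. Give each of the six pairs weight $1/3$. The load is at most $5/3$, so $p\ge3/5$.

For $k=5$ we have $|I(x)|\le3$. Let $\mathcal T$ be the family of triples $J$ with $\mu(\bigcap_{i\in J}A_i)>0$. Almost every $I(x)$ belongs to $\mathcal T$ or is contained in a pair. The following table gives weights for each $\mathcal T$, and a bound on the load of every pair and every member of $\mathcal T$.

| $\mathcal T$ | Weight on each listed set | Load at most |
|---|---|---|
| empty | $\frac14$ on all pairs | $7/4$ |
| $123$ | $\frac35$ on $123$; $\frac25$ on $45$; $\frac15$ on $14,15,24,25,34,35$ | $9/5$ |
| $123,124$ | $\frac25$ on both triples; $\frac15$ on $15,25$; $\frac3{10}$ on $34,35,45$ | $9/5$ |
| $123,124,134$ | $\frac3{11}$ on these triples and $25,35,45$; $\frac2{11}$ on $15$; $\frac1{11}$ on $23,24,34$ | $20/11$ |
| $123,124,134,234$ | $\frac14$ on these triples and $15,25,35,45$ | $7/4$ |
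| $123,124,125$ | $\frac13$ on these triples and $34,35,45$ | $5/3$ |
| includes $123,145$; all members contain $1$ | $\frac12$ on $123,145$; $\frac16$ on all pairs in $\{2,3,4,5\}$ | $11/6$ |
| includes $123,145,234$ | $\frac35$ on $145$; $\frac25$ on $123,234$; $\frac15$ on $25,35$ | $9/5$ |

The table is exhaustive up to relabeling. If any two members of $\mathcal T$ share two indices, their complements are pairwise intersecting pairs. These form a star with at most four edges or a triangle, which gives the first six rows. Otherwise we may assume $123,145\in\mathcal T$. Either all members contain 1, or some member lies in $\{2,3,4,5\}$, and by symmetry we may take it to be $234$.

In every case the load is at most $11/6$. By (9), $p\ge6/11$. ∎

## 4. Discussion

Mixtures of two K-matrices already have full dimension, yet a random chain with a wide law needs at least four components. The proofs explain the difference. Each component must be close to equilibrium on a positive proportion of the states. On any such proportion, at least two other components must have invariant probabilities varying by unbounded factors, in order to carry the most asymmetric transitions in both directions.

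The lower bounds use only (2). They remain true for any sequence of Markov matrices whose rows differ from those of $P$ by $o(1)$ in average total variation. In the cases where we determine the rank, exact representation therefore requires no more components than approximation with vanishing error.

We have not decided whether the uniform matrix has rank 5 or 6. The argument of Theorem 3 does not apply to it, because $\psi(r)>c$ for $r>1$, and the last construction of Theorem 1 exploits exactly this gain. We also leave open the rank of the random digraph at $p=3/5$ and $p=6/11$, its exact values for $p\le1/2$, and the sparse case in which $p$ depends on $n$.

## References

Bordenave, C., Caputo, P. and Chafaï, D. (2012). Circular law theorem for random Markov matrices. *Probab. Theory Related Fields* **152** 751–779.

Durastante, F., Gnazzo, M. and Meini, B. (2025). A Riemannian optimization approach for finding the nearest reversible Markov chain. arXiv:2505.16762.

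Ethier, S. N. and Lee, J. (2020). How strong can the Parrondo effect be? II. arXiv:2001.00291.

Füredi, Z., Kostochka, A. V., Škrekovski, R., Stiebitz, M. and West, D. B. (2005). Nordhaus–Gaddum-type theorems for decompositions into many parts. *J. Graph Theory* **50** 273–292.

Harmer, G. P. and Abbott, D. (1999). Parrondo's paradox. *Statist. Sci.* **14** 206–213.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks.* Wiley, Chichester.

Lovász, L. and Szegedy, B. (2006). Limits of dense graph sequences. *J. Combin. Theory Ser. B* **96** 933–957.

Nikiforov, V. (2007). Eigenvalue problems of Nordhaus–Gaddum type. *Discrete Math.* **307** 774–780.

Pistone, G. and Rogantin, M. P. (2013). The algebra of reversible Markov chains. *Ann. Inst. Statist. Math.* **65** 269–293. arXiv:1007.4282.

Wolfer, G. and Watanabe, S. (2021). Information geometry of reversible Markov chains. arXiv:2106.05669.
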